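\documentclass[letterpaper,10pt,journal,twocolumn,final]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\ax}{\bar{x}}
\newcommand{\rt}{\tilde{\rho}}
\newcommand{\srN}{\sqrt{N}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{A Two-Inequality Proof of the Regret Bound of GTAdam for Distributed Online Optimization}
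\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns GTAdam, a distributed algorithm for online optimization due to Carnevale, Farina, Notarnicola, and Notarstefano. Their main theorem bounds its dynamic regret and consensus error for smooth, strongly convex costs. The original proof uses eight lemmas, six coupled recursions, and an eigenvalue perturbation argument. We derive the theorem by adding two scalar inequalities. One treats the momentum, tracking, and consensus errors as a single vector. The other governs the square root of the optimality gap. The proof is self-contained, gives formulas for the step-size and the rate, and also yields the agent regret bound and linear convergence in the static case. It avoids a contraction lemma of the original analysis, which we show to be false. Two further examples settle how the network assumption and the consensus bound must be read.
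\end{abstract}

\section{Introduction}

In this paper, we revisit the analysis of a distributed algorithm for online optimization. A group of $N$ agents communicates over a graph with nonnegative weight matrix $\WW=[w_{ij}]\in\R^{N\times N}$, and agent $i$ uses data from agent $j$ only if $w_{ij}>0$. Together, the agents follow the minimizer $x_\star^t$ of the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\; f^t(x)\triangleq\sum_{i=1}^N f_i^t(x),\qquad t\ge0,
\end{equation}
in which the cost $f_i^t$ is private to agent $i$. Write $x_i^t$ for the estimate held by agent $i$ and $\ax^t$ for the mean of these estimates. Performance over a horizon $T$ is measured by the \emph{dynamic regret}
\begin{equation}\label{eq:regret}
R_T\triangleq\sum_{t=1}^T\big(f^t(\ax^t)-f^t(x_\star^t)\big)
\end{equation}
and by the consensus error $\sum_{i=1}^N\|x_i^T-\ax^T\|^2$. Carnevale, Farina, Notarnicola, and Notarstefano introduced GTAdam for this problem and bounded both quantities, with no boundedness assumption on the gradients~\cite[Theorem~1]{gtadam}. Our purpose is to give a simpler proof of their theorem.

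\subsubsection*{Related work}
Three lines of research are relevant: analyses of gradient tracking, arguments based on function values, and time-scale separation.

Gradient tracking is developed for static problems in, among others, \cite{next,diging,quli}. In~\cite{quli} linear convergence is deduced from a system of linear inequalities between error norms. Dynamic regret bounds for online gradient tracking are given in~\cite{zhang,sharma}. The closest work to ours is~\cite{gtadam} itself, where tracking is combined with Adam~\cite{adam} and analyzed through a system of six such inequalities. We know of no other proof of its main theorem.

The use of the optimality gap to prove linear convergence goes back to~\cite{polyak}. In~\cite{kim} it is applied to online gradient methods with errors, and in~\cite{chakrabarti} to centralized AdaGrad and Adam. In~\cite{han} a variant of GTAdam is studied for static, stochastic, nonconvex problems with bounded gradients, by means of a descent inequality and five auxiliary error bounds.

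In~\cite{unifying} distributed algorithms for static problems are viewed as a fast consensus system coupled with a slow optimization system. We adopt this viewpoint, but invoke no singular perturbation theorem. Weighted sums of Lyapunov functions, and the passage to their square roots to obtain linear inequalities, are classical devices~\cite[Chapters~9 and~11]{khalil}. So is the norm adapted to a stable matrix~\cite[Section~5.6]{horn}, which is also used in~\cite{gtadam}.

\subsubsection*{Contribution}
We reduce the theorem to two scalar inequalities through two choices.

First, we compare the momentum directly with the average gradient. The momentum, tracking, and consensus errors then form the state of one stable linear system, and a single estimate replaces Lemmas~1--6 of~\cite{gtadam}.

Second, we measure optimality by the square root of the gap. This quantity contracts under every short scaled gradient step, is Lipschitz in the decision variable, and changes in time by at most a multiple of the gradient variation. These three facts replace Lemmas~7 and~8 of~\cite{gtadam}.

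A weighted sum of the two inequalities ends the proof, so no eigenvalue perturbation is needed. The second choice also repairs the original argument. Lemma~8 of~\cite{gtadam} claims that a diagonally scaled gradient step reduces the Euclidean distance to the minimizer, and this can fail for every step-size.

\subsubsection*{Organization and Notation}
Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:result} states the results, and Section~\ref{sec:analysis} proves the theorem. Section~\ref{sec:examples} contains three examples, on which the proof does not depend. The lemmas and corollaries are proved in the Appendix. Statement numbers for~\cite{gtadam} refer to its revised version.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\col(\cdot)$ for vertical stacking. The symbols $\odot$ and $\otimes$ stand for the entrywise and Kronecker products. Let $\one\triangleq 1_N\otimes I_n$, $W\triangleq\WW\otimes I_n$, and $J\triangleq\frac1N\one\one^\top$, so that $\|\one\|=\srN$ and $J$ is an orthogonal projection. For local vectors $z_1,\dots,z_N$, we set $\mathbf z\triangleq\col(z_1,\dots,z_N)$ and $\bar z\triangleq\frac1N\one^\top\mathbf z$.

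\section{The GTAdam distributed algorithm}
\label{sec:algorithm}

Besides $x_i^t$, agent $i$ stores a tracker $s_i^t$ of the average gradient and estimates $m_i^t$, $v_i^t$ of the first two moments of the tracker. The parameters are $\alpha,\epsilon,G>0$ and $\beta_1,\beta_2\in(0,1)$. Algorithm~\ref{alg} lists the updates of~\cite{gtadam}, in which the minimum, the root, and the quotient act entrywise.

\begin{algorithm}
\begin{algorithmic}
\State initialization: any $x_i^0$, $s_i^0=g_i^0=\nabla f_i^0(x_i^0)$, $m_i^0=v_i^0=0$
\For{$t=0,1,\dots$}
\State $m_i^{t+1}=\beta_1m_i^t+(1-\beta_1)s_i^t$
\State $v_i^{t+1}=\min\{\beta_2v_i^t+(1-\beta_2)s_i^t\odot s_i^t,\,G\}$
\State $x_i^{t+1}=\sum_jw_{ij}x_j^t-\alpha\,m_i^{t+1}/\sqrt{v_i^{t+1}+\epsilon}$
\State $g_i^{t+1}=\nabla f_i^{t+1}(x_i^{t+1})$
\State $s_i^{t+1}=\sum_jw_{ij}s_j^t+g_i^{t+1}-g_i^t$
\EndFor
\end{algorithmic}
\caption{GTAdam (agent $i$)}
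\label{alg}
\end{algorithm}

With $D^t\triangleq(\diag(\bv^{t+1})+\epsilon I)^{-1/2}$, the stacked updates are
\begin{subequations}\label{eq:global}
\begin{align}
\bmm^{t+1}&=\beta_1\bmm^t+(1-\beta_1)\bs^t,\label{eq:m}\\
\bx^{t+1}&=W\bx^t-\bu^t,\qquad \bu^t\triangleq\alpha D^t\bmm^{t+1},\label{eq:x}\\
\bs^{t+1}&=W\bs^t+\Delta^t,\qquad \Delta^t\triangleq\bg^{t+1}-\bg^t.\label{eq:s}
\end{align}
\end{subequations}
The entries of $\bv^t$ lie in $[0,G]$. Hence
\begin{equation}\label{eq:D}
aI\preceq D^t\preceq bI,\qquad a\triangleq\tfrac1{\sqrt{G+\epsilon}},\quad b\triangleq\tfrac1{\sqrt\epsilon},
\end{equation}
and nothing else about the second moments will be used.

\section{Regret and consensus bounds}
\label{sec:result}

We work in the setting of~\cite{gtadam}.

\begin{assumption}[Lipschitz continuous gradients]\label{as:L}
Every $\nabla f_i^t$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong convexity]\label{as:mu}
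Every $f_i^t$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}[Network structure]\label{as:W}
The matrix $\WW$ is doubly stochastic, and $\sigma_W\triangleq\rho(W-J)<1$.
\end{assumption}

In~\cite{gtadam} the graph is assumed to be connected, and $\sigma_W<1$ is stated in Lemma~4 and used from there on. This condition holds for strongly connected aperiodic graphs, and the theorem is false without it (Section~\ref{sec:periodic}). We need neither symmetry of $\WW$ nor $\|W-J\|<1$.

As in~\cite{gtadam}, the initial error is described by
\begin{align*}
y^0\triangleq\col\big(&\|\bar m^0\|,\ \|\bar s^0-\bar m^0\|,\ \|\bmm^0-\one\bar m^0\|,\\
&\|\bs^0-\one\bar s^0\|,\ \|\bx^0-\one\ax^0\|,\ \|\ax^0-x_\star^0\|\big),
\end{align*}
and the variation of problem~\eqref{eq:problem} by the quantities
\begin{align*}
\eta^t&\triangleq\max_i\sup_{x\in\R^n}\|\nabla f_i^{t+1}(x)-\nabla f_i^t(x)\|,\\
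\zeta^t&\triangleq\|x_\star^{t+1}-x_\star^t\|,
\end{align*}
which are assumed finite.

\begin{theorem}[cf.\ {\cite[Theorem~1]{gtadam}}]\label{th:main}
Under Assumptions~\ref{as:L}--\ref{as:W}, there are $\bar\alpha,\delta,\lambda>0$, depending only on $L,\mu,\WW,\beta_1,\epsilon,G$, with the following property. If $0<\alpha\le\bar\alpha$, then $\rt\triangleq1-\alpha\delta\in(0,1)$ and Algorithm~\ref{alg} satisfies, for all $T\ge1$,
\begin{equation}\label{eq:main}
R_T\le\frac{L\lambda^2}{2}\left(\frac{\|y^0\|^2}{1-\rt^2}+2\|y^0\|S_T+Q_T\right),
\end{equation}
where
\begin{align*}
S_T&\triangleq\sum_{t=1}^T\sum_{k=0}^{t-1}\rt^{\,t+k}\Big(\tfrac{N+1}{\srN}\eta^{t-k-1}+\zeta^{t-k-1}\Big),\\
Q_T&\triangleq\sum_{t=1}^T\bigg(\sum_{k=0}^{t-1}\rt^{\,k}\Big(\tfrac{N+1}{\srN}\eta^{t-k-1}+\zeta^{t-k-1}\Big)\bigg)^2.
\end{align*}
In addition,
\begin{multline}\label{eq:consensus}
\limsup_{T\to\infty}\sum_{i=1}^N\|x_i^T-\ax^T\|^2\\
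\le\frac{\lambda^2}{(1-\rt)^2}\sup_t\Big\{\tfrac{N^2+1}{N}(\eta^t)^2+(\zeta^t)^2\Big\}.
\end{multline}
If $\lambda$ may also depend on $\bar\eta\triangleq\sup_t\eta^t$, then~\eqref{eq:consensus} holds as well with $\eta^t,\zeta^t$ in place of their squares.
\end{theorem}

The proof occupies Section~\ref{sec:analysis}.

The consensus bound is printed in~\cite{gtadam} without the squares, although the computation given there produces them. Theorem~\ref{th:main} covers both forms, and Section~\ref{sec:squares} shows that the printed one cannot hold with constants independent of $\bar\eta$. We use an upper limit so as not to presume convergence. In the printed $Q_T$, the factor $\rt^{\,k}$ multiplies only the term in $\eta$. That expression is at least as large as ours, so it is covered too.

\subsubsection*{Agent Regret}
Let $R_{T,i}$ be the sum~\eqref{eq:regret} with $x_i^t$ in place of $\ax^t$.

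\begin{corollary}[cf.\ {\cite[Corollary~1]{gtadam}}]\label{cor:agent}
In the setting of Theorem~\ref{th:main}, every agent $i$ satisfies
\[
R_{T,i}\le2L\lambda^2\left(\frac{\|y^0\|^2}{1-\rt^2}+2\|y^0\|S_T+Q_T\right).
\]
\end{corollary}
See Appendix~\ref{app:agent} for the proof.

\subsubsection*{Static set-up}
For fixed costs, the same analysis gives a linear rate.

\begin{corollary}[cf.\ {\cite[Corollary~2]{gtadam}}]\label{cor:static}
In the setting of Theorem~\ref{th:main}, suppose that the local costs do not depend on $t$, and write $f=f^t$ and $x_\star=x_\star^t$. Then
\[
f(\ax^t)-f(x_\star)\le\rt^{\,2t}\,\frac{L\lambda^2}{2}\|y^0\|^2.
\]
\end{corollary}
See Appendix~\ref{app:static} for the proof.

\section{Analysis}
\label{sec:analysis}

Assumptions~\ref{as:L}--\ref{as:W} are in force throughout this section.

\subsection{Preparatory Lemmas}

We follow two scalars, an optimality error $r_t$ and an estimation error $e_t$. The first is
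\[
r_t\triangleq\phi_t(\ax^t),\qquad \phi_t(x)\triangleq\sqrt{2L\big(f^t(x)-f^t(x_\star^t)\big)}.
\]
Let $\bp^t\triangleq\frac1N\one\nabla f^t(\ax^t)$, which is the vector that the momenta should approximate. The function $f^t$ is $N\mu$-strongly convex and has an $NL$-Lipschitz gradient. By textbook inequalities~\cite[Section~2.1]{nesterov}, the gap $f^t(x)-f^t(x_\star^t)$ therefore lies between $\frac{N\mu}2\|x-x_\star^t\|^2$ and $\frac{NL}2\|x-x_\star^t\|^2$, and also between $\frac1{2NL}\|\nabla f^t(x)\|^2$ and $\frac1{2N\mu}\|\nabla f^t(x)\|^2$. Together with the descent lemma, this gives
\begin{gather}
\sqrt{N\mu L}\,\|x-x_\star^t\|\le\phi_t(x)\le\srN L\|x-x_\star^t\|,\label{eq:growth}\\
\tfrac\mu L\,r_t^2\le\|\bp^t\|^2\le r_t^2,\label{eq:PL}\\
\begin{split}
\phi_t(x+h)^2&\le\phi_t(x)^2+2L\nabla f^t(x)^\top h+NL^2\|h\|^2\\
&\le\big(\phi_t(x)+\srN L\|h\|\big)^2.
\end{split}\label{eq:descent}
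\end{gather}

To define the second scalar, consider the matrix
\[
M\triangleq\begin{bmatrix}\beta_1I&(1-\beta_1)I&0\\0&W-J&0\\0&0&W-J\end{bmatrix}.
\]
It does not depend on $\alpha$, and $\rho(M)=\max\{\beta_1,\sigma_W\}<1$. Let $\gamma\triangleq(1-\rho(M))/4$. Since $\rho(M)<1-2\gamma$, the number $K\triangleq\sup_{k\ge0}(1-2\gamma)^{-k}\|M^k\|\ge1$ is finite. The norm $\|z\|_M\triangleq\sup_{k\ge0}(1-2\gamma)^{-k}\|M^kz\|$ then satisfies
\begin{equation}\label{eq:norm}
\|z\|\le\|z\|_M\le K\|z\|,\quad \|Mz\|_M\le(1-2\gamma)\|z\|_M.
\end{equation}
With $\tx^t\triangleq\bx^t-J\bx^t$ and $\omega\triangleq2KL/\gamma$, we set
\[
e_t\triangleq\|\xi^t\|_M,\qquad \xi^t\triangleq\col\big(\bmm^t-J\bs^t,\ \bs^t-J\bs^t,\ \omega\tx^t\big).
\]
The two lemmas involve the constants
\[
\delta\triangleq\tfrac{a\mu}4,\qquad c\triangleq\max\big\{K(L+\omega)b,\ K,\ 2\sqrt{L/\mu}\big\}.
\]

\begin{lemma}[Estimation error]\label{lem:e}
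For all $\alpha>0$ and $t\ge0$, we have $\|\bmm^{t+1}-\bp^t\|\le e_t$ and
\begin{equation}\label{eq:e}
e_{t+1}\le(1-\gamma)e_t+\alpha c\,(r_t+e_t)+c\srN\eta^t.
\end{equation}
\end{lemma}
See Appendix~\ref{app:e} for the proof.

\begin{lemma}[Optimality error]\label{lem:r}
For $0<\alpha\le a/(Lb^2)$ and all $t\ge0$,
\begin{equation}\label{eq:r}
r_{t+1}\le(1-2\alpha\delta)r_t+\alpha c\,e_t+c\srN\eta^t.
\end{equation}
\end{lemma}
See Appendix~\ref{app:r} for the proof.

\subsection{Proof of Theorem~\ref{th:main}}

Take $0<\alpha\le\bar\alpha\triangleq\gamma\delta/(c+\delta)^2$. Then $\alpha\delta<\gamma$, so $\rt\in(0,1)$. Since $c\ge bL$ and $\mu\le L$, we also have $\alpha\le\delta/c^2\le a/(Lb^2)$, so both lemmas apply.

Let $V_t\triangleq c\,r_t+\delta e_t$. Adding $c$ times~\eqref{eq:r} to $\delta$ times~\eqref{eq:e} gives
\begin{align}
V_{t+1}&\le\rt\,V_t+\big(\alpha(c^2+c\delta+\delta^2)-\gamma\delta\big)e_t+c(c+\delta)\srN\eta^t\notag\\
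&\le\rt\,V_t+c(c+\delta)\srN\eta^t.\label{eq:V}
\end{align}
Initially, $r_0\le\srN L\|y^0\|$ by~\eqref{eq:growth}, and $e_0\le K(\srN+\omega)\|y^0\|$ by~\eqref{eq:norm} and $\bmm^0=0$. Iterating~\eqref{eq:V}, we obtain $V_t\le CB_t$, where
\begin{align*}
B_t&\triangleq\rt^{\,t}\|y^0\|+\srN\sum_{k=0}^{t-1}\rt^{\,k}\eta^{t-k-1},\\
C&\triangleq\max\big\{c\srN L+\delta K(\srN+\omega),\ c(c+\delta)\big\}.
\end{align*}
Set $\lambda\triangleq C\max\{1/(cL),\srN/(\delta\omega)\}$. As $c\,r_t\le V_t$ and $\delta\omega\|\tx^t\|\le V_t$, it follows that
\begin{equation}\label{eq:pointwise}
r_t\le L\lambda B_t,\qquad \srN\|\tx^t\|\le\lambda B_t.
\end{equation}

By the first bound, $R_T=\frac1{2L}\sum_{t=1}^Tr_t^2\le\frac{L\lambda^2}2\sum_{t=1}^TB_t^2$. Expanding the square and using $\srN\le(N+1)/\srN$ and $\zeta^t\ge0$, we find
\begin{equation}\label{eq:sum}
\sum_{t=1}^TB_t^2\le\frac{\|y^0\|^2}{1-\rt^2}+2\|y^0\|S_T+Q_T,
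\end{equation}
which proves~\eqref{eq:main}.

By the second bound, $\limsup_T\|\tx^T\|^2\le\lambda^2\bar\eta^2/(1-\rt)^2$, which implies~\eqref{eq:consensus}. The form without squares is trivial if $\bar\eta=\infty$. Otherwise, it follows from the same estimate once $\lambda$ is multiplied by $\max\{1,\sqrt{\bar\eta}\}$, a change that preserves~\eqref{eq:main}. \hfill$\square$

\section{Examples}
\label{sec:examples}

The three examples below justify our comments on~\cite{gtadam}. The first concerns its proof, and the other two its statement.

\subsection{A scaled gradient step that increases the distance}

According to~\cite[Lemma~8]{gtadam}, for a positive diagonal matrix $D$ and small $\alpha>0$, the point $x-\alpha D\nabla f(x)$ is closer than $x$ to the minimizer of a smooth, strongly convex $f$. Take $f(x)=\frac12x^\top Hx$ and
\[
H=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad D=\begin{bmatrix}16&0\\0&1\end{bmatrix},\quad x=\begin{bmatrix}1\\-3\end{bmatrix}.
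\]
The minimizer is $0$ and $DHx=\col(-16,-5)$. Thus, for every $\alpha>0$,
\[
\|x-\alpha DHx\|^2=\|x\|^2+2\alpha+281\alpha^2>\|x\|^2.
\]
The proof of that lemma treats $D\nabla f$ as a gradient field, which it need not be.

\subsection{A periodic network}
\label{sec:periodic}

Let $N=2$, $n=1$, $w_{12}=w_{21}=1$, $w_{11}=w_{22}=0$, $f_i^t(x)=x^2/2$, and $\bx^0=\col(1,-1)$. The graph is connected and $\WW$ is doubly stochastic, but $\sigma_W=1$. By symmetry, the two agents have opposite values of $x,s,m$ and equal values of $v$. For $(X_t,Y_t,Z_t)\triangleq(-1)^t(x_1^t,s_1^t,m_1^{t+1})$, the updates read
\begin{align*}
X_{t+1}&=X_t+\alpha D^t_{11}Z_t,\\
Y_{t+1}&=Y_t+X_{t+1}+X_t,\\
Z_{t+1}&=(1-\beta_1)Y_{t+1}-\beta_1Z_t,
\end{align*}
starting from $(1,1,1-\beta_1)$. Induction gives $X_t\ge1$ and $0\le Z_t\le(1-\beta_1)Y_t$. The consensus error is therefore at least $2$ at all times and for every $\alpha>0$, although $\eta^t=\zeta^t=0$.

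\subsection{Large variations of the costs}
\label{sec:squares}

Let $N=2$, $n=1$, $w_{ij}=1/2$, $\bx^0=0$, and $f_i^t(x)=x^2/2+(-1)^{i+t}\theta x$ with $\theta>0$. Then $L=\mu=1$, $\eta^t=2\theta$, and $\zeta^t=0$. The same symmetry as above yields
\[
x_1^{t+1}=-\alpha D^t_{11}m_1^{t+1},\qquad s_1^{t+1}=x_1^{t+1}-x_1^t\pm2\theta.
\]
Put $X\triangleq\limsup_t|x_1^t|$. The first identity, \eqref{eq:D}, and~\eqref{eq:m} give $\limsup_t|s_1^t|\le2X/((1-\beta_1)\alpha a)$. The second then gives
\[
\theta\le\Big(1+\frac1{(1-\beta_1)\alpha a}\Big)X.
\]
For fixed $\alpha$, the upper limit $2X^2$ of the consensus error thus grows at least quadratically in $\bar\eta=2\theta$. Hence the squares in~\eqref{eq:consensus} cannot be removed while $\alpha$, $\rt$, and $\lambda$ stay independent of $\bar\eta$.

\section*{Conclusions}

We proved the regret and consensus bounds of GTAdam from two scalar inequalities, one for a stable linear system and one for the square root of the optimality gap. The adaptive scaling enters only through~\eqref{eq:D}, so the proof applies unchanged to any rule that generates symmetric matrices $D^t$ within such bounds.

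\appendix

\subsection{Proof of Lemma~\ref{lem:e}}
\label{app:e}

Double stochasticity gives $JW=WJ=J$ and $\|W\|\le1$. In particular $J\bs^{t+1}=J\bs^t+J\Delta^t$, and $\bs^0=\bg^0$ implies $J\bs^t=J\bg^t$ for all $t$.

Since $\bp^t=J\col(\nabla f_1^t(\ax^t),\dots,\nabla f_N^t(\ax^t))$, Assumption~\ref{as:L} gives $\|J\bs^t-\bp^t\|\le L\|\tx^t\|$. By~\eqref{eq:m}, the first block of $M\xi^t$ is $\bmm^{t+1}-J\bs^t$. Using~\eqref{eq:norm}, $\|\tx^t\|\le e_t/\omega$, and $L/\omega\le\gamma$, we obtain the first claim:
\[
\|\bmm^{t+1}-\bp^t\|\le\|M\xi^t\|+L\|\tx^t\|\le(1-2\gamma)e_t+\gamma e_t\le e_t.
\]
By~\eqref{eq:D} and~\eqref{eq:PL}, it follows that $\|\bu^t\|\le\alpha b(r_t+e_t)$.

Next, the updates~\eqref{eq:global} give
\[
\xi^{t+1}=M\xi^t+\col\big(-J\Delta^t,\ (I-J)\Delta^t,\ -\omega(I-J)\bu^t\big).
\]
The last vector has Euclidean norm at most $\|\Delta^t\|+\omega\|\bu^t\|$, because $J$ is an orthogonal projection. As in~\cite{gtadam}, the identity $\bx^{t+1}-\bx^t=(W-I)\tx^t-\bu^t$, Assumption~\ref{as:L}, and the definition of $\eta^t$ give
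\[
\|\Delta^t\|\le2L\|\tx^t\|+L\|\bu^t\|+\srN\eta^t.
\]
Therefore, by~\eqref{eq:norm},
\[
e_{t+1}\le\Big(1-2\gamma+\tfrac{2KL}{\omega}\Big)e_t+K(L+\omega)\|\bu^t\|+K\srN\eta^t.
\]
Inserting $2KL/\omega=\gamma$ and the bound on $\|\bu^t\|$ proves~\eqref{eq:e}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:r}}
\label{app:r}

We account in turn for an exact step, for the estimation error, and for the change of cost.

Let $h\triangleq-\frac\alpha N\one^\top D^t\bp^t$. By~\eqref{eq:D}, we have $\srN\|h\|\le\alpha b\|\bp^t\|$ and
\[
\nabla f^t(\ax^t)^\top h=-\alpha(\bp^t)^\top D^t\bp^t\le-\alpha a\|\bp^t\|^2.
\]
Hence~\eqref{eq:descent}, the condition $\alpha Lb^2\le a$, and~\eqref{eq:PL} give
\[
\phi_t(\ax^t+h)^2\le r_t^2-\alpha L(2a-\alpha Lb^2)\|\bp^t\|^2\le(1-\alpha a\mu)r_t^2.
\]
As $\alpha a\mu=4\alpha\delta\le1$, we get $\phi_t(\ax^t+h)\le(1-2\alpha\delta)r_t$.

Averaging~\eqref{eq:x} shows that
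\[
\ax^{t+1}=\ax^t+h-\tfrac\alpha N\one^\top D^t(\bmm^{t+1}-\bp^t).
\]
By Lemma~\ref{lem:e}, the last term has norm at most $\alpha b\,e_t/\srN$. A second use of~\eqref{eq:descent} yields
\begin{equation}\label{eq:step}
\phi_t(\ax^{t+1})\le(1-2\alpha\delta)r_t+\alpha bL\,e_t.
\end{equation}

Finally, the gradient of $f^{t+1}-f^t$ has norm at most $N\eta^t$, so this function is $N\eta^t$-Lipschitz. Thus
\begin{align*}
r_{t+1}^2&\le2L\big(f^t(\ax^{t+1})-f^t(x_\star^{t+1})+N\eta^t\|\ax^{t+1}-x_\star^{t+1}\|\big)\\
&\stackrel{(a)}{\le}\phi_t(\ax^{t+1})^2+2\sqrt{NL/\mu}\;\eta^t\,r_{t+1},
\end{align*}
where $(a)$ follows from $f^t(x_\star^{t+1})\ge f^t(x_\star^t)$ and~\eqref{eq:growth}. If $r_{t+1}>\phi_t(\ax^{t+1})$, division by $r_{t+1}$ gives
\[
r_{t+1}\le\phi_t(\ax^{t+1})+2\sqrt{NL/\mu}\;\eta^t,
\]
and otherwise this inequality is obvious. Together with~\eqref{eq:step} and the definition of $c$, it proves~\eqref{eq:r}. \hfill$\square$

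\subsection{Proof of Corollary~\ref{cor:agent}}
\label{app:agent}

By~\eqref{eq:descent} and~\eqref{eq:pointwise}, $\phi_t(x_i^t)\le r_t+\srN L\|\tx^t\|\le2L\lambda B_t$. Hence $f^t(x_i^t)-f^t(x_\star^t)\le2L\lambda^2B_t^2$. Summing over $t$ and applying~\eqref{eq:sum} gives the claim. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:static}}
\label{app:static}

Here $\eta^t=0$ for all $t$, so $B_t=\rt^{\,t}\|y^0\|$. The claim follows from~\eqref{eq:pointwise}, since $f(\ax^t)-f(x_\star)=r_t^2/(2L)$. \hfill$\square$

\end{document}
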